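# FedGPQ: Near-Optimal Bit Complexity for Non-Convex Federated Learning with Geometric Periods and Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FedPAQ save communication by letting sampled nodes work for a fixed period and then upload a quantized message. We determine, up to logarithmic factors and in high dimension, how many bits are needed to finish training in a given time. We consider i.i.d. data and mean-squared smooth non-convex losses. Our method, FedGPQ, runs geometrically spaced periods at the same time. It finds an ε-stationary point in dimension $d$ with linear speedup on up to order $1/\varepsilon$ nodes, using $\tilde O(d/\varepsilon)$ bits per node. On $n$ nodes, this improves on previous bounds by a factor between $\sqrt n$ and $n$. We prove a matching lower bound for all protocols, with no restriction on the encoding or the local computation. We also show that every stateless method with a single period needs $n$ times more bits, up to logarithms, for an $n$-fold speedup.

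## 1 Introduction

In federated learning, additional nodes supply more gradients per second, but they also compete for the same uplink. Reisizadeh et al. (2020) proposed FedPAQ, which limits this traffic through periodic averaging, partial participation and quantization. They studied the resulting trade-off between communication and computation experimentally, and raised the problem of choosing the best period. Two questions follow from their work.

(1) **The price of speed.** How many bits must any method upload in order to finish within a given time?

(2) **The choice of period.** Does a well-tuned period attain this minimum?

We answer both for non-convex losses whose gradients are $L$-Lipschitz in mean square and have variance at most $\sigma^2$. The goal is a point with $\|\nabla f\|\le\varepsilon$, starting from optimality gap $\Delta$. Throughout, we write

$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad N=\frac{L\Delta\sigma}{\varepsilon^3}.$$

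Up to constants, $\Lambda$ is the iteration count of gradient descent, and $N$ is the optimal running time of a single node (Fang et al., 2018; Arjevani et al., 2023). A method that takes $T$ parallel steps has *speedup* $N/T$.

**Contributions.** Let $B$ denote the total number of uploaded bits.

(1) We propose FedGPQ, a **Fed**erated method with **G**eometric **P**eriods and **Q**uantization. For $\Lambda\lesssim T\lesssim N$, it uses $O(N/T)$ nodes and $B=\tilde O(d\Lambda^2/T)$ bits. The noise level determines the number of nodes, but enters the number of bits only through a logarithm.

(2) We prove that $B=\Omega(d\Lambda^2/T)$ for every protocol in high dimension.

(3) We show that the best stateless single-period method uses $\tilde\Theta\big((N/T)\cdot d\Lambda^2/T\big)$ bits. Thus no choice of period, participation rate, quantizer or local solver makes the FedPAQ template optimal.

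The table lists the average upload per node for linear speedup on $n\lesssim1/\varepsilon$ i.i.d. nodes. It suppresses $L,\Delta,\sigma$ and logarithms.

| Method | Bits per node |
|---|---|
| PR-SPIDER (Sharma et al., 2019), STEM (Khanduri et al., 2021) | $d/\varepsilon^2$ |
| DASHA (Tyurin and Richtárik, 2023) | $d/(\sqrt n\,\varepsilon^2)$ or more |
| BVR-L-SGD (Murata and Suzuki, 2021), CE-LSGD (Patel et al., 2022) | $nd/\varepsilon$ |
| **FedGPQ, and the lower bound for all protocols** | $d/\varepsilon$ |

**Related Work.** The closest algorithms are BVR-L-SGD and CE-LSGD, which also handle heterogeneous data. From them we take the idea that one node moves the model while the others supply gradient estimates. The local recursion comes from SARAH (Nguyen et al., 2017), and its normalized step from SPIDER (Fang et al., 2018). Nested and tree-structured gradient estimators appear in Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023), where they save samples or privacy budget. We run the levels concurrently, each with a delay proportional to its length, so that most nodes rarely upload.

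Tyurin et al. (2024) and Tyurin (2025) prove time lower bounds for compressed training. They assume bounded variance only, and they restrict the algorithm to be zero-respecting and to use random sparsification. Tovmasyan et al. (2026) study parallel computation time with variance reduction. Our lower bound builds on the hidden chains of Carmon et al. (2020) and the smooth indicators of Arjevani et al. (2023). It reduces each link of a chain to distributed Gaussian mean estimation, whose cost is known (Braverman et al., 2016; Barnes et al., 2020). Kim (2026) also relates bit-constrained optimization to mean estimation. Our new ingredient is a mean-squared smooth loss that forces a fresh $d$-dimensional estimation problem at every link.

## 2 Federated Learning Setup

There are $n$ nodes, each with its own stream of independent samples from a common distribution. The objective is

$$f(x)=\mathbb E_\xi\,\ell(x,\xi),\qquad x\in\mathbb R^d.$$

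A *protocol* runs for $T$ steps. In one step, each node may evaluate $\nabla\ell(x,\xi)$ at any point $x$ and any of its samples, new or previously used.

After each step, nodes upload bits one at a time. The past uploads determine who sends the next bit, or whether the next step begins. The server broadcasts all uploads for free. Shared randomness and all other computation are also free. At most $B$ bits are uploaded, whatever gradients the nodes receive.

At the end, the server or one node outputs $\hat x$. The protocol *succeeds* if $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying the assumptions of Section 4.

A protocol is *single-period* if its rounds all have the same length and its nodes are stateless. That is, a participant starts a round with only the broadcast history, draws fresh samples, and uploads only at the end of that round. The number of participants, their computations and their encodings are arbitrary. FedPAQ belongs to this class for every choice of its parameters.

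## 3 Proposed FedGPQ Method

A *tick* consists of two steps, enough to evaluate one sample at two points. The method has $K$ rounds of $2\tau$ ticks each. Round $k$ starts with a public model $x_k$, where $x_0=0$. In the second half of the round, one node, the *driver*, makes $\tau$ moves of length $\eta$. The other nodes provide the estimate of $\nabla f(x_k)$ that it starts from.

### 3.1 Geometric periods

There are levels $j=0,\dots,J$. A level-$j$ *job* starts at the beginning of each round $a$ divisible by $2^j$. Each of its nodes averages over $\tau_j=2^j\tau$ fresh samples and uploads once. The server averages these messages.

- For $j<J$ and $a>0$, nodes average $\nabla\ell(x_a,\xi)-\nabla\ell(x_{a-2^j},\xi)$. The result is $D_{j,a}$.
- For $j=J$, nodes average $\nabla\ell(x_a,\xi)$. The result is $E_a$. The job $E_0$ is completed before round 0.

Long jobs describe old models, and shorter jobs cover the distance travelled since then. Define

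$$k_j=2^j\max\{0,\lfloor (k+1)/2^j\rfloor-1\},\qquad 
g_k=E_{k_J}+\sum_{j<J}\ \sum_{\substack{k_{j+1}<a\le k_j\\ 2^j\mid a}}D_{j,a}.\tag{1}$$

### 3.2 Partial node participation

A level-$j$ job uses $r_j$ nodes, where

$$r_J=2^J,\qquad r_j=2^jm_j,\qquad m_j=\min\{J,(J-j)^2\}\quad(j<J).$$

Each level therefore sends at most $J$ messages per round on average. Nodes keep no state between jobs, so every role can be assigned uniformly at random among the idle nodes. All nodes then have the same expected load.

### 3.3 Quantized message-passing

Let $Q_\delta$ round each coordinate randomly and without bias to an adjacent multiple of $\delta/\sqrt d$. Then

$$\mathbb E\,Q_\delta(u)=u,\qquad\|Q_\delta(u)-u\|\le\delta.$$

An integer $z$ has a prefix-free code of length $O(\log(2+|z|))$. By concavity, $Q_\delta(u)$ can be sent in $O(d\log(2+\|u\|/\delta))$ bits.

### 3.4 Algorithm update

**Algorithm 1 (FedGPQ).** Draw $(k^*,t^*)$ uniformly from $\{0,\dots,K-1\}\times\{0,\dots,\tau-1\}$ and compute $E_0$. For $k=0,\dots,K-1$:

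1. Start the jobs that are due. Their messages are quantized with $Q_{L\eta}$.
2. At mid-round, give a driver $x_{k,0}=x_k$ and $g_{k,0}=g_k$.
3. For $t=0,\dots,\tau-1$, the driver draws a fresh sample $\xi$ and sets
$$x_{k,t+1}=x_{k,t}-\eta\frac{g_{k,t}}{\|g_{k,t}\|},\qquad g_{k,t+1}=g_{k,t}+\nabla\ell(x_{k,t+1},\xi)-\nabla\ell(x_{k,t},\xi).$$
If $g_{k,t}=0$, it uses any unit direction.
4. The driver uploads $Q_\eta(x_{k,\tau}-x_k)$. The server adds this to $x_k$ to obtain $x_{k+1}$.

The driver of round $k^*$ sends one more message, which defines the output $\hat x=x_{k^*}+Q_\eta(x_{k^*,t^*}-x_{k^*})$.

## 4 Convergence Analysis

We state the results here and prove them in the supplementary materials. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$, $\mathbb E\nabla\ell(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla\ell(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

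**Assumption 3.** For all $x,x'$, $\mathbb E\|\nabla\ell(x,\xi)-\nabla\ell(x',\xi)\|^2\le L^2\|x-x'\|^2$.

Assumption 3 is standard in variance reduction and holds when every sample loss is $L$-smooth. It is stronger than the smoothness of $f$ used to analyze FedPAQ. We work in the regime $\varepsilon\le c\min\{\sigma,L\Delta/\sigma\}$, that is, $C\le\sigma/\varepsilon\le\Lambda/C$.

**Challenges in the analysis.** For the upper bound, most samples arrive many rounds late, and the model depends on earlier estimation errors. For the lower bound, a node can evaluate one sample at several points and try to cancel its noise. The hard loss must prevent this while its noise remains Lipschitz in mean square.

### 4.1 Guarantee for FedGPQ

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold. Take an integer $1\le\tau\le\sigma^2/\varepsilon^2$, put $S=\sigma/(\varepsilon\sqrt\tau)$, and set

$$\eta=\frac{\varepsilon}{100L\sqrt\tau},\qquad K=\left\lceil\frac{2000\Lambda}{\sqrt\tau}\right\rceil,\qquad J=\lceil\log_2(100S)\rceil.$$

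Then FedGPQ satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/5$. It uses $O(S)$ nodes and $T=O(N/S)$ steps, and its expected total upload is

$$O\!\left(S\,d\,\frac{L\Delta}{\sigma\varepsilon}\,\log^2(2S)\log\Lambda\right)\ \text{bits}.\tag{2}$$

**Remark 1.** Stop the method when it reaches twenty times the bound (2). By Markov's inequality, it still returns an ε-stationary point with probability at least $3/4$. Hence $B=\tilde O(d\Lambda^2/T)$ is achievable for every $C\Lambda\le T\le N$.

### 4.2 Arbitrary protocols

**Theorem 2 (Lower bound).** Let $d\ge C\Lambda^4\log(2n)$. Every successful protocol with $T\le cN$ satisfies

$$T\ge c\Lambda\qquad\text{and}\qquad B\ge c\,\frac{d\Lambda^2}{T}.$$

**Remark 2.** Theorems 1 and 2 give $BT=\tilde\Theta(d\Lambda^2)$ for all speedups from a large constant up to the largest possible order, $\sigma/\varepsilon$.

### 4.3 Single-period protocols

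**Theorem 3 (Cost of one period).** Under the conditions of Theorem 2, every successful single-period protocol satisfies

$$B\ge c\,\frac NT\cdot\frac{d\Lambda^2}{T}.$$

Conversely, suppose $n\ge C\sigma^2/\varepsilon^2$. For every integer $1\le\tau\le\sigma^2/\varepsilon^2$, a single-period protocol with period $2\tau$ succeeds with $T=O(\Lambda\sqrt\tau)$ and $B=O(dN\tau^{-1}\log\Lambda)$. This matches the lower bound up to the factor $\log\Lambda$.

## 5 Training Time and Discussions

Reisizadeh et al. (2020) measure training time as computation time plus total upload divided by bandwidth. We use this cost with deterministic computation times. Let one step take unit time, and let $d$ uploaded bits take time $\gamma$. The training time is then $W=T+\gamma B/d$.

**Corollary 1.** Let $1\le\gamma\le\sigma^2/\varepsilon^2$, $n\ge C\sigma^2/\varepsilon^2$ and $d\ge C\Lambda^4\log(2n)$. Up to logarithmic factors, the optimal values are as follows.

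| Class | Training time $W$ | Speedup $N/W$ | Attained with |
|---|---|---|---|
| Single-period | $\Lambda(\gamma\sigma/\varepsilon)^{1/3}$ | $\big(\sigma^2/(\gamma\varepsilon^2)\big)^{1/3}$ | $\tau\asymp(\gamma\sigma/\varepsilon)^{2/3}$ |
| All protocols | $\Lambda\sqrt\gamma$ | $\big(\sigma^2/(\gamma\varepsilon^2)\big)^{1/2}$ | FedGPQ, $\tau\asymp\gamma$ |

*Proof.* For the upper bounds, substitute the stated periods into Theorems 1 and 3. Both listed times are at most $N$, so for the lower bounds we may assume $T\le cN$. It remains to minimize $T+c\gamma N\Lambda^2/T^2$ and $T+c\gamma\Lambda^2/T$ over $T$. ∎

The first row answers the question of the best period for this class of losses. The second shows that using many periods raises the speedup from a cube root to a square root.

## 6 Conclusion

For mean-squared smooth non-convex losses, the optimal product of bits and parallel time is $d\Lambda^2$, up to logarithms. FedGPQ attains it, while stateless single-period methods lose a factor equal to their speedup. The lower bounds require high dimension, and their losses are $L$-smooth in mean square rather than sample by sample. We do not settle the logarithmic factors, the low-dimensional regime, or the case of heterogeneous data.

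## References

- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in ℓ1 geometry. ICML.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
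- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Khanduri et al. (2021). STEM: a stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. NeurIPS.
- Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Murata, Suzuki (2021). Bias-variance reduced local SGD for less heterogeneous federated learning. arXiv:2102.03198.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML.
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. NeurIPS.
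- Reisizadeh, Mokhtari, Hassani, Jadbabaie, Pedarsani (2020). FedPAQ: a communication-efficient federated learning method with periodic averaging and quantization. arXiv:1909.13014.
- Sharma et al. (2019). Parallel restarted SPIDER: communication efficient distributed nonconvex optimization with optimal computation complexity. Preprint.
- Tovmasyan, Maranjyan, Richtárik (2026). Rennala MVR: improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Tyurin, Pozzi, Ilin, Richtárik (2024). Shadowheart SGD: distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785.
- Tyurin, Richtárik (2023). DASHA: distributed nonconvex optimization with communication compression and optimal oracle complexity. ICLR.
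- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. NeurIPS.

---

# Supplementary Materials

## 7 Proof of Theorem 1

The proof rests on the following bound for the gradient estimates.

**Lemma 1.** Every job in (1) finishes by the middle of round $k$. Moreover,

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le32L^2\eta^2\tau,\qquad 
\mathbb E\|g_{k,t}-\nabla f(x_{k,t})\|\le6L\eta\sqrt\tau .$$

**Accuracy.** Write $e_{k,t}=g_{k,t}-\nabla f(x_{k,t})$. The unit vector used by the driver has inner product at least $\|\nabla f(x_{k,t})\|-2\|e_{k,t}\|$ with $\nabla f(x_{k,t})$. Since $f$ is $L$-smooth,

$$f(x_{k,t+1})\le f(x_{k,t})-\eta\|\nabla f(x_{k,t})\|+2\eta\|e_{k,t}\|+L\eta^2/2.$$

Unbiased quantization gives $\mathbb Ef(x_{k+1})\le\mathbb Ef(x_{k,\tau})+L\eta^2/2$. Sum these inequalities and apply Lemma 1. Quantizing the output changes its gradient by at most $L\eta$, so

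$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta K\tau}+14L\eta\sqrt\tau\le0.05\varepsilon+0.14\varepsilon.$$

**Time and nodes.** We have $2^J\le200S\le K$. Including the initial job, the method therefore takes at most $6K\tau=O(\Lambda\sqrt\tau)=O(N/S)$ steps. Jobs of the same level do not overlap, so the number of busy nodes is at most

$$1+2^J+2^J\sum_{i\ge1}i^22^{-i}=1+7\cdot2^J=O(S).$$

**Bits.** The drivers send $K+1$ messages. Each level $j<J$ sends at most $KJ$, and level $J$ sends at most $K+2^J$. The total is $O(KJ^2)$.

All iterates lie within $2K\tau\eta$ of the origin, and $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. The expected norm of any message, divided by its quantization precision, is thus at most

$$C\left(K\tau+\frac{\sigma+\sqrt{L\Delta}}{L\eta}\right)\le C\Lambda^2.$$

By Jensen's inequality, its expected length is $O(d\log\Lambda)$. Since $K=O(SL\Delta/(\sigma\varepsilon))$, this proves (2). ∎

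### 7.1 Proof of Lemma 1

A level-$j$ job in (1), other than $E_0$, starts at a round $a\le k+1-2^j$. By the middle of round $k$ it has had $(2(k-a)+1)\tau\ge\tau_j$ ticks, so it has finished.

Next, $k_0=k$. Write $\lfloor(k+1)/2^j\rfloor=2u+e$ with $e\in\{0,1\}$. If $u=0$, then $k_j=k_{j+1}=0$. Otherwise $k_j-k_{j+1}=(1+e)2^j$. Thus (1) uses at most two jobs per level, and the quantities they estimate telescope to $\nabla f(x_k)$.

Order all jobs and driver runs by completion time, breaking ties in a fixed way. A job's query points depend only on earlier items. Its samples and rounding coins are independent of those items. The job errors are therefore martingale differences. Since the set of jobs in (1) is deterministic, their second moments add.

The model moves by at most $(\tau+1)\eta\le2\tau\eta$ per round. For $j<J$, one message thus has conditional variance at most

$$\frac{L^2(2\tau_j\eta)^2}{\tau_j}+L^2\eta^2\le5L^2\eta^2\tau_j.\tag{3}$$

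Messages within a job are conditionally independent. Using $2^J\ge\sigma/(L\eta\tau)$ and $\sum_j1/m_j\le1+\pi^2/6<3$, we obtain

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le\frac{\sigma^2}{4^J\tau}+L^2\eta^2+2\sum_{j<J}\frac{5L^2\eta^2\tau}{m_j}\le32L^2\eta^2\tau.$$

Each move of the driver adds a martingale difference with second moment at most $L^2\eta^2$. The total is at most $33L^2\eta^2\tau$, which gives the second claim. ∎

## 8 Proof of Theorem 2

**Additional notation.** The notation in this section is local. In particular, $K\ge4$ is the length of a chain, and $s\ge1$ is a noise level. We assume

$$d\ge C\big(K^4s^2+Ks\log(2nKT)\big).\tag{4}$$

Fix a smooth nondecreasing function $\theta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$\chi(t)=1-\theta(t-1),\qquad h(t)=M\int_{-\infty}^t\theta(u-2)\,du.$$

Fix a smooth function $b$ that is constant on $(-\infty,-3]$, nondecreasing on $(-\infty,3]$, equal to $5t$ on $[-2,3]$, and zero on $[4,\infty)$. The absolute constants $M,\rho,c_0$ and the radius $R=\Theta(\sqrt K)$ are chosen in Section 8.1.

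For $y,z\in\mathbb R^K$, define

$$A_j(y)=\chi\Big(2\sum_{i<j}\theta(5-y_i)\Big),\qquad 
\kappa_j(z)=\chi\Big(2\sum_{i>j}\theta(z_i-1)\Big).$$

Thus $A_j=1$ if all earlier $y_i\ge5$, and $A_j=0$ if some earlier $y_i\le4$. Likewise, $\kappa_j=1$ if all later $z_i\le1$, and $\kappa_j=0$ if some later $z_i\ge2$.

An instance is a matrix $V=(v_1,\dots,v_K)$. Call it *good* if $|\langle v_i,v_j\rangle-\mathbf 1_{i=j}|\le c_0/K$ for all $i,j$. A sample is $\tilde V=V+\Xi$, where $\Xi$ has independent $\mathcal N(0,s/d)$ entries. Write $y=V^\top x$ and $z=\tilde V^\top x$, and set

$$r(x)=x-\sum_jh'(y_j)v_j,\qquad G(x)=\chi\big(\|r(x)\|^2/\rho^2\big),\qquad\omega(x)=\chi\big(\|x\|^2/R^2\big).$$

The loss is

$$\ell(x,\tilde V)=\frac{\|x\|^2}2-\omega(x)\sum_{j=1}^K\Big[(1-\kappa_j(z))h(y_j)+\kappa_j(z)h(z_j)+G(x)A_j(y)b(z_j)\Big].\tag{5}$$

Let $F(x)=\ell(x,V)$ and $f=\mathbb E\ell$. The factors $\kappa_j$ put noise on the newest direction only. The factor $G$ reveals the next direction only near the span of the directions already found.

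**Lemma 2.** If $V$ is good, then $\|\nabla^2F\|\le C$ and $F(0)-\inf F\le CK$. Moreover, $\|\nabla F(x)\|\le1$ implies $\|x\|\le R$ and $y_K>5$.

**Lemma 3.** If $V$ is good, then $\|\nabla f-\nabla F\|\le1/2$ everywhere. For an absolute constant $C_*\ge1$, Assumptions 1–3 hold with $\Delta=C_*K$ and $\sigma=L=C_*\sqrt s$.

Put $u_j(x)=x-\sum_{i<j}h'(y_i)v_i$. We say that $x$ *opens gate $j$* if

$$y_j\ge2\qquad\text{and}\qquad\|u_j(x)\|\le2\rho+2M.$$

Let $\ell^{(j)}$ be formula (5) with $v_j,\dots,v_K$ and $\tilde v_{j+1},\dots,\tilde v_K$ replaced by zero. It depends on $v_j$ only through $\tilde v_j$.

**Lemma 4.** Let $V$ be good. Then $\ell=\ell^{(j)}$ near $x$ in either of the following cases:

- $\|x\|>2R$;
- $x$ does not open gate $j$, and $y_i<1$ and $z_i<1$ for all $i>j$.

Call an interval of steps *$(m,\beta)$-cheap* if each node makes at most $m$ queries in it and at most $\beta$ bits are uploaded in it. Each upload is counted with the step that it follows.

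**Lemma 5.** There is an absolute constant $c_1>0$ with the following property. Suppose $(m+1)(\beta+d)\le c_1ds$. Suppose also that, in every execution of a protocol, any $K-1$ disjoint intervals include at least $K/4$ that are $(m,\beta)$-cheap. Then for some good $V$, the output satisfies $\|\nabla f(\hat x)\|>1/2$ with probability at least $0.9$.

We now combine these lemmas.

**Scaling.** Let $\bar s=\sigma^2/(4C_*^2\varepsilon^2)$. For $1\le s\le\bar s$, take

$$K=\left\lfloor\frac{\Lambda}{4C_*^2\sqrt s}\right\rfloor,\qquad\lambda=\frac{2C_*\varepsilon\sqrt s}{L}.$$

By Lemma 3, the loss $2\varepsilon\lambda\,\ell(x/\lambda,\tilde V)$ satisfies Assumptions 1–3 with the given $\Delta,\sigma,L$. The gradient threshold $1/2$ becomes $\varepsilon$. Our regime ensures $K\ge4$. Also $K^2s\asymp\Lambda^2$ and $T\le\Lambda^2$, so (4) holds. Hence a successful protocol cannot satisfy the hypotheses of Lemma 5.

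**Number of upload times.** Suppose uploads follow at most $U$ of the steps. Take $s=C'(1+T/\Lambda)^2$ for a large constant $C'$. Then $4T/K+1\le c_1s$. Moreover $s\le\bar s$, since $T\le cN$ and $\sigma/\varepsilon\ge C$.

Among $K-1$ disjoint intervals, at most $K/4$ are longer than $4T/K$. If $U\le K/4$, then at least $K/2-1\ge K/4$ of them are $(4T/K,0)$-cheap, contradicting Lemma 5. Therefore $U\ge c\Lambda/(1+T/\Lambda)$. The choice $U=T$ is always valid, so we obtain

$$T\ge c\Lambda,\qquad U\ge c\Lambda^2/T.\tag{6}$$

**Number of bits.** Now take $s=\bar s$, so that $Ks\asymp N$. At most $K/4$ intervals are longer than $4T/K$, and at most $K/4$ contain more than $4B/K$ bits. Lemma 5 therefore forces

$$(4T/K+1)(4B/K+d)>c_1ds.$$

By (6), the first factor is at most $CT/K$. This is at most $c_1s/2$ when $T\le cN$. It follows that $B\ge cdK^2s/T\ge cd\Lambda^2/T$. ∎

### 8.1 Proof of Lemma 2

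All derivative bounds are in operator norm. We will have $c_0\le1$, so $\|V\|^2\le2$.

**Smooth indicators.** A nonnegative function with bounded second derivative satisfies $(\theta')^2\le2\|\theta''\|_\infty\theta$. Thus each sum inside $A_j$ or $\kappa_j$ has bounded gradient wherever that sum is at most 1. Elsewhere, the outer function and all its derivatives vanish. Higher derivatives of the sums are diagonal with bounded entries. Hence $A_j$ and $\kappa_j$ have derivatives up to order three bounded by $C$.

Let $\Gamma(y)=\sum_jA_j(y)b(y_j)$. At any point, only the first index with $y_j\le4$ can contribute to $\Gamma$ or its derivatives. So $|\Gamma|$, $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are at most an absolute constant $C_0$. Set

$$M=C_0+7,\qquad c_0=\frac1{2(M+C_0)}.$$

**Smoothness and gap.** The derivatives of $r$ of orders one to three are bounded. So are those of $G$, uniformly in $\rho\ge1$. In particular, $\|\nabla_x(G\Gamma)\|\le C_1$ for a constant independent of $\rho$. Set $\rho=C_1+1$.

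We have $F=\|x\|^2/2-\omega g$, where $g=\sum_jh(y_j)+G\Gamma$ satisfies

$$\|\nabla g\|\le C\sqrt K,\qquad\|\nabla^2g\|\le C,\qquad|g(x)|\le C+C\sqrt K\|x\|.$$

The function $\omega$ vanishes for $\|x\|\ge2R$, and its first two derivatives are $O(1/R)$ and $O(1/R^2)$. Hence $\|\nabla(\omega g)\|\le C_2\sqrt K$ for every $R\ge1$. Set $R=(C_2+1)\sqrt K$. Then $\|\nabla^2F\|\le C$, and

$$F(0)-F(x)\le C_2\sqrt K\|x\|-\|x\|^2/2\le CK.$$

**Stationary points.** Suppose $\|\nabla F(x)\|\le1$. Then $\|x\|\le R$, so $\nabla F=r-\nabla(G\Gamma)$ at $x$. This gives $\|r\|\le\rho$, so $G=1$ and $\nabla G=0$. Consequently,

$$\nabla F(x)=x-\sum_j\big(h'(y_j)+\partial_j\Gamma(y)\big)v_j.$$

Take the inner product with $v_j$. Non-orthonormality contributes at most $c_0(M+C_0)=1/2$, and $|\langle v_j,\nabla F\rangle|\le\sqrt2$. Thus

$$y_j-h'(y_j)-\partial_j\Gamma(y)>-2\quad\text{for all }j.\tag{7}$$

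If $y_j\in[3,5]$, the left side is at most $5-M+C_0=-2$. So no coordinate lies in $[3,5]$.

If some coordinate is below 3, let $j$ be the first such index. All earlier coordinates exceed 5, so $\partial_j\Gamma=b'(y_j)$. But $t-b'(t)\le-2$ for all $t<3$, which contradicts (7). Hence every $y_j>5$. ∎

### 8.2 Proof of Lemma 3

Write $F(x)-\ell(x,\tilde V)=\psi(x)=\Psi(x,\Xi^\top x)$, where

$$\Psi(x,t)=\omega\sum_j\Big[\kappa_j(y+t)\big(h(y_j+t_j)-h(y_j)\big)+GA_j(y)\big(b(y_j+t_j)-b(y_j)\big)\Big].$$

We have $\Psi(x,0)=0$. By Section 8.1, the derivatives of $\Psi$ up to order three are bounded by $CK(1+\|t\|)$.

The vector $\nu(x)=\nabla_t\Psi(x,0)$ has entries

$$\nu_j=\omega\big(\kappa_j(y)h'(y_j)+GA_j(y)b'(y_j)\big).$$

Only two of them can be nonzero: the last index with $y_j\ge2$ and the first index with $y_j\le4$. Each entry is bounded by $C$ and is $C$-Lipschitz. Hence $\|\nu\|\le C$ and $\|D\nu\|\le C$.

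Since $\psi$ vanishes for $\|x\|\ge2R$, fix $\|x\|\le2R$ and a unit vector $e$. With $t=\Xi^\top x$,

$$\nabla\psi=\Psi_x+\Xi\Psi_t,\qquad
\nabla^2\psi\,e=\Psi_{xx}e+\Psi_{xt}\Xi^\top e+\Xi\Psi_{tx}e+\Xi\Psi_{tt}\Xi^\top e.$$

At $t=0$, both $\Psi_x$ and $\Psi_{xx}$ vanish. By the mean value theorem in $t$, each of

$$|\psi|,\qquad\|\nabla\psi-\Xi\nu\|,\qquad\|\nabla^2\psi\,e-\Xi\,D\nu\,e\|$$

is at most $CK(1+\|t\|)(1+\|\Xi\|)(\|t\|+\|\Xi^\top e\|)$.

By standard Gaussian moment bounds, $\|t\|$ and $\|\Xi^\top e\|$ have $L^6$ norms at most $CK\sqrt{s/d}$, and $\|\Xi\|$ has $L^6$ norm at most $C\sqrt s$. By Hölder's inequality and (4), the three quantities have $L^2$ norms at most $CK^2s/\sqrt d\le1/2$.

Since $\mathbb E\Xi=0$, we obtain $|f-F|\le1/2$ and $\|\nabla f-\nabla F\|\le1/2$. The polynomial bounds above justify differentiating under the expectation. Since $\mathbb E\|\Xi w\|^2=s\|w\|^2$ for fixed $w$, we also obtain

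$$\mathbb E\|\nabla\psi\|^2\le Cs,\qquad\mathbb E\|\nabla^2\ell\,e\|^2\le Cs.$$

The first bound gives Assumption 2. Integrating the second along a segment gives Assumption 3. Assumption 1 follows from Lemma 2. ∎

### 8.3 Proof of Lemma 4

The hypotheses are open conditions, so it suffices to compare values. If $\|x\|>2R$, both losses equal $\|x\|^2/2$.

In the second case, the $h$-terms with index above $j$ vanish in both losses. The values $\kappa_i$ for $i\le j$ agree, and $\kappa_j=1$, which removes $h(y_j)$. Only the terms containing $G$ remain to be compared.

The residual is $u_j-h'(y_j)v_j$ in $\ell$ and $u_j$ in $\ell^{(j)}$. If $y_j<2$, these residuals agree, and $A_i=0$ for $i>j$ in both losses. Otherwise $\|u_j\|>2\rho+2M$. Then both residuals have norm above $2\rho$, so $G=0$ in both. ∎

### 8.4 Proof of Lemma 5

We use the following form of the known lower bound for mean estimation. It is proved in Section 8.5.

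**Lemma 6.** Let $v\sim\mathcal N(0,I/d)$. Given $v$, let each node independently receive $m$ independent observations from $\mathcal N(v,sI/d)$. Suppose a deterministic protocol has at most $e^\beta$ transcripts and outputs a unit vector $\hat e$ determined by its transcript. Then, for $a>0$,

$$\Pr(\langle\hat e,v\rangle\ge a)\le\frac{2(m\beta/s+1)}{a^2d}.$$

Draw the $v_j$ independently from $\mathcal N(0,I/d)$. By Gaussian concentration and (4), $V$ is good with probability at least $0.99$. Fix the protocol's random coins. We average over them at the end.

**An ideal run.** Start at level $j=1$. At each step, the nodes first choose their queries. If any query opens the current gate, increase the level by one. Stop if the level is now $K$. Otherwise answer all queries using $\ell^{(j)}$ for the current level $j$.

*Phase $j$* consists of the steps answered at level $j$. It is *completed* if the run reaches level $j+1$. We treat the output as a final query that is not answered and does not change the level.

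Any query chosen while the level is below $i$ is determined by the first $i-1$ columns of $V$ and of the samples. The same is true of the event that the level is below $i$. If such a query has $\|x\|\le2R$, each of the events $y_i\ge1$ and $z_i\ge1$ has conditional probability at most $\exp(-d/(16R^2s))$. By (4), with probability at least $0.99$ none of these events occurs.

In that case, for good $V$, Lemma 4 shows that the ideal and real runs agree until the ideal run stops. This includes a step at which the level rises to $j+1$. Its queries of norm at most $2R$ have $y_{j+1}<1$, so they do not open the new gate. If level $K$ is never reached, the output has $y_K<1$ or norm above $2R$. Lemmas 2 and 3 then give $\|\nabla f(\hat x)\|>1/2$.

**One phase.** We claim that, for each $j<K$,

$$\Pr(V\text{ is good, and phase }j\text{ is completed and cheap})\le0.01.\tag{8}$$

We may round $m$ and $\beta$ down to integers. Condition on the first $j-1$ columns of $V$ and of all samples. These determine whether phase $j$ starts, when it starts, and all node states at that time. They are independent of $v_j$ and of the noise in column $j$. Suppose that the phase starts.

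Put $a=1/(2\rho+2M)$. Give each node $m+1$ noisy observations of $v_j$, and run the following estimation protocol.

1. Continue the optimization protocol using $\ell^{(j)}$, until step $T$ or until it would exceed $\beta$ further bits. Each node uses its first $m$ observations as the columns $\tilde v_j$ of the distinct samples it queries, in order of first use. If it runs out, it uses zero.
2. For each query $x$ that it chose with $u_j(x)\ne0$, a node forms the candidate $u_j(x)/\|u_j(x)\|$. It accepts a candidate whose inner product with its last observation is at least $3a/4$.
3. Poll the nodes in order until one has an accepted candidate. That node sends the nearest point $\hat e$ in a fixed $(a/8)$-net of the unit sphere. If no node accepts, output a fixed unit vector.

This protocol has at most $2^\beta(n+1)(24/a)^d\le e^{\beta+Cd}$ transcripts.

Given $v_j$, the columns $\tilde v_j$ are i.i.d. and have not been used before phase $j$. Step 1 can therefore be coupled to the ideal run. If the phase is completed and cheap, the two agree up to and including the choice of a query $x$ that opens gate $j$. For good $V$, this query satisfies

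$$\langle u_j(x),v_j\rangle\ge2-Mc_0\ge1,\qquad\|u_j(x)\|\le1/a.$$

Its candidate thus has inner product at least $a$ with $v_j$.

The noise in the last observations is independent of all candidates. Except with probability $2nT\exp(-a^2d/(32s))$, every test in step 2 has error at most $a/4$. Then some candidate is accepted, and every accepted candidate has inner product at least $a/2$ with $v_j$. Since $\|v_j\|\le\sqrt2$, we get $\langle\hat e,v_j\rangle\ge a/4$.

By Lemma 6, the probability in (8) is at most

$$\frac{32}{a^2d}\left(\frac{(m+1)(\beta+Cd)}s+1\right)+2nT\,e^{-a^2d/(32s)}.$$

This is at most $0.01$ when $c_1$ is small enough and (4) holds.

**All phases.** If level $K$ is reached, at least $K/4$ completed phases are cheap. By (8) and Markov's inequality, the probability that this happens with $V$ good is at most $0.04$. Hence

$$\Pr(V\text{ is good and }\|\nabla f(\hat x)\|\le1/2)\le0.05.$$

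Averaging over the coins, some good $V$ has success probability at most $0.05/0.99<0.1$. ∎

### 8.5 Proof of Lemma 6

The argument combines the Fisher information bound of Barnes et al. (2020) with the logarithmic Sobolev approach of Aras et al. (2019).

Put $w=\sqrt d\,v$. The score of node $i$'s data with respect to $w$ is a vector $\zeta_i\sim\mathcal N(0,(m/s)I)$. Given $w$, these vectors are independent.

The inputs that produce a transcript $\pi$ form a product set. Hence $p(\pi\mid w)=\prod_ip_i(\pi\mid w)$, where $p_i$ is the probability of node $i$'s factor. The nodes' data also remain independent given $(w,\pi)$. For transcripts of positive probability, each $p_i$ is smooth and positive, and

$$\mu_i:=\nabla_w\log p_i=\mathbb E[\zeta_i\mid w,\pi].$$

For every vector $\lambda$, Jensen's inequality gives $e^{\langle\lambda,\mu_i\rangle}\le e^{m\|\lambda\|^2/(2s)}/p_i$. Taking $\lambda=s\mu_i/m$ yields

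$$\|\mu_i\|^2\le(2m/s)\log(1/p_i).$$

For $i\ne k$, conditional independence gives $\mathbb E\langle\mu_i,\mu_k\rangle=\mathbb E\langle\zeta_i,\zeta_k\rangle=0$.

Let $\varphi$ be the standard Gaussian density. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(q\|\varphi)\le\frac12\mathbb E_q\|\nabla\log(q/\varphi)\|^2$ for every smooth positive density $q$. Apply it to the posterior of $w$ given the transcript $\Pi$, and average:

$$I(w;\Pi)\le\frac12\,\mathbb E\Big\|\sum_i\mu_i\Big\|^2\le\frac ms\,\mathbb E\log\frac1{p(\Pi\mid w)}\le\frac{m\beta}s.$$

If $v$ and $\Pi$ were independent, the event $\langle\hat e,v\rangle\ge a$ would have probability at most $e^{-a^2d/2}$. Data processing for the indicator of this event gives

$$\frac{a^2d}2\,\Pr(\langle\hat e,v\rangle\ge a)\le I(w;\Pi)+\log2,$$

which proves the lemma. ∎

## 9 Proof of Theorem 3

**Lower bound.** Let the period be $\tau$ steps. There are at most $T/\tau$ upload times, so (6) gives $\tau\le CT^2/\Lambda^2$.

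Regard each participation as a separate node. This is valid because participants are stateless and draw fresh samples. There are at most $nT$ such nodes, so (4) still holds. Each of them makes at most $\tau$ queries in the whole run.

Use the instance of Section 8 with $s=\bar s$. Among any $K-1$ disjoint intervals, at least $K/4$ are $(\tau,4B/K)$-cheap. Lemma 5 forces

$$(\tau+1)(4B/K+d)>c_1ds.$$

Since $T\le cN$, we have $\tau+1\le c_1s/2$. Therefore

$$B\ge\frac{cdKs}\tau\ge\frac{cdN\Lambda^2}{T^2}.$$

**Upper bound.** Take $\eta$, $K$ and $S$ from Theorem 1, and put $p=\lceil100S\rceil\le K$. Keep the driver of Algorithm 1, and form $g_k$ in the first half of round $k$ as follows.

- If $p$ divides $k$, then $p^2$ nodes estimate $\nabla f(x_k)$.
- Otherwise, $p$ nodes estimate $\nabla f(x_k)-\nabla f(x_{k-1})$, and the server adds their average to $g_{k-1}$.

Each of these nodes uses $\tau$ fresh samples and the quantizer $Q_{L\eta}$. Every half-round is then one period of $2\tau$ steps with stateless participants.

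By (3), the martingale argument of Lemma 1, and $p\ge\sigma/(L\eta\tau)$,

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le\frac{\sigma^2/\tau+L^2\eta^2}{p^2}+p\cdot\frac{5L^2\eta^2\tau}p\le7L^2\eta^2\tau.$$

The accuracy and message-length bounds of Section 7 now apply unchanged. The protocol takes $4K\tau=O(\Lambda\sqrt\tau)$ steps and uses at most $p^2=O(\sigma^2/\varepsilon^2)$ nodes at a time. It sends $O(Kp)=O(N/\tau)$ messages, each of expected length $O(d\log\Lambda)$. Stopping it as in Remark 1 completes the proof. ∎
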